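\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Open Question}

\title{A short proof of constant ratio FPT approximation of generalized and
fractional hypertree width for bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Razgon proved that generalized and fractional hypertree width admit constant
ratio approximations that are FPT in the width and the rank. We give a short,
self-contained proof that handles both parameters at once. Given a rational
$k \geq 1$ and a hypergraph of rank at most $r$, our algorithm finds a tree
decomposition of generalized (respectively, fractional) hypertree width at most
$3k$, or correctly reports that this width of the hypergraph exceeds $k$. The
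original bounds were $4k$ and $4k+1$. The proof rests on iterative compression
and one exchange lemma. It needs no treewidth reduction, flows, or Courcelle's
theorem. A small refinement brings the runtime down to $2^{O((kr)^2)}$ times a
polynomial.

\emph{Keywords: hypertree width, bounded rank, FPT approximation, iterative
compression.}
\end{abstract}

\section{Introduction}

Generalized hypertree width (\textsc{ghw}) and fractional hypertree width
(\textsc{fhw}) measure a tree decomposition of a hypergraph by the cost of
covering its bags with hyperedges. Algorithms for conjunctive queries and
constraint satisfaction that exploit these parameters need a decomposition of
small width, and recognizing width at most $2$ is already \textsc{np}-hard
\cite{GLPR}. For hypergraphs $H$ of rank at most $r$, Razgon \cite{Razgon}
obtained the following two algorithms. Both are fixed-parameter tractable
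(\textsc{fpt}) in $\lceil k \rceil$ and $r$.
\begin{enumerate}
\item An algorithm that finds a tree decomposition of \textsc{ghw} at most $4k$
or correctly reports that $ghw(H)>k$.
\item An algorithm that finds a tree decomposition of \textsc{fhw} at most
$4k+1$ or correctly reports that $fhw(H)>k$.
\end{enumerate}

These algorithms split $H$ recursively along balanced separators, and the main
work is to find a separator that is cheap to cover. In \cite{Razgon} this task
is turned into a cut problem with two or three terminals. The Treewidth
Reduction Theorem \cite{MOR} moves the cut problem to an auxiliary graph of
bounded treewidth, where it is expressed in monadic second order logic and
solved by Courcelle's theorem \cite{Courcelle}. The fractional case needs its
own reduction and its own formula.

The closest later work is by Kenig \cite{Kenig}, who replaces the logic with a
recursive search along chains of minimum separators, computed by flows. This
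gives \textsc{fhw} at most $4k$ in time $2^{O((kr)^2\log(kr+2))}$ times a
polynomial. Other related results do not imply the two statements above. The
algorithms of \cite{LR,KLSSX} apply to wider classes of hypergraphs but have
non-constant ratios, and the exact algorithms of \cite{LRU} take the maximum
degree as a further parameter.

We prove both statements by one elementary argument, with the bound $3k$
(Theorem \ref{main}). The point is that the cut algorithms of
\cite{Razgon,Kenig} do more than the application needs: they work on
hypergraphs of arbitrary treewidth. If the vertices of $H$ are inserted one at
a time, then the decomposition from the previous step gives a decomposition of
the current hypergraph with at most $3kr+1$ vertices per bag. A separator can
be found in one pass over this decomposition. Its part below a bag matters only
through the way it is covered by hyperedges and the connections it leaves open,
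so it is enough to keep one candidate for each of boundedly many behaviours.
The recursion is also easier to analyse, because each separator is required to
contain a vertex that has not yet been placed in a bag. This bounds the number
of calls at once. Apart from linear programming, which is used to evaluate
fractional covers, the proof relies on no outside result.

The ingredients have the following origins. Recursion along balanced separators
goes back to Robertson and Seymour \cite{RS} and Reed \cite{Reed}, and was
applied to \textsc{fhw} by Marx \cite{Marx}. Separators that halve a set
account for the factor $3$ in earlier bounds too, for example in \cite{AGG}.
The requirement that the separator meet the connected set being split appears
in \cite{Kenig}, where it is credited to \cite[Lemma 5.1]{Ralph}. Iterative
compression is due to Reed, Smith and Vetta \cite{RSV}. Lanzinger and Razgon
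\cite{LR} already used it for \textsc{ghw}, to obtain a decomposition along
which approximate separators are sought. Keeping one partial solution per
behaviour is the standard form of dynamic programming on tree decompositions
\cite{AP}. Our contribution is to show that these ideas, together with a short
exchange argument (Lemma \ref{exchange}), suffice for the whole theorem.

Section 2 fixes the notation and records basic facts. Section 3 contains the
proof. Section 4, on which the proof does not depend, improves the runtime, and
Section 5 concludes.

\section{Preliminaries}

A \emph{hypergraph} $H$ consists of a finite set $V(H)$ of vertices and a
family $E(H)$ of non-empty subsets of $V(H)$, its \emph{hyperedges}. As in
\cite{Razgon}, every vertex belongs to some hyperedge. The \emph{rank} is the
maximum size of a hyperedge. A \emph{subedge} is a non-empty subset of a
hyperedge. For $U \subseteq V(H)$, the \emph{induced} hypergraph $H[U]$ has
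vertex set $U$, and its hyperedges are the non-empty sets $e \cap U$ with
$e \in E(H)$. We write $H \setminus U$ for $H[V(H) \setminus U]$.

Two vertices are \emph{adjacent} if some hyperedge contains both. Paths,
connected sets and components refer to this adjacency, and components are
regarded as vertex sets. The set $N(U)$ consists of the vertices outside $U$
that have a neighbour in $U$.

A \emph{cover} of $A \subseteq V(H)$ assigns non-negative weights to the
hyperedges so that, for each $v \in A$, the hyperedges containing $v$ have
total weight at least $1$. The minimum total weight of a cover of $A$ is
$\rho^*_H(A)$, and the minimum over covers with integer weights is $\rho_H(A)$.
\emph{Throughout the paper, $f$ is either $\rho$ or $\rho^*$.} We need the
following properties, which are close to the axioms for width functions in
\cite{LRU}.

\begin{proposition} \label{cover}
Let $H$ have rank at most $r$ and let $A,B \subseteq V(H)$.
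\begin{enumerate}
\item $f(A) \leq f(A \cup B) \leq f(A)+f(B)$.
\item If no hyperedge meets both $A$ and $B$, then $f(A \cup B)=f(A)+f(B)$.
\item $|A| \leq r \cdot f(A)$.
\item Let $\varphi$ be a bijection from $A$ to a set $A'$ of vertices of a
hypergraph $H'$. If $\varphi$ maps every subedge of $H$ contained in $A$ to a
subedge of $H'$, then $f_{H'}(A') \leq f_H(A)$.
\end{enumerate}
\end{proposition}

{\bf Proof.}
(1) A cover of $A \cup B$ covers $A$, and the sum of a cover of $A$ and a cover
of $B$ covers $A \cup B$.
(2) In a cover of $A \cup B$, the hyperedges meeting $A$ cover $A$ and the
others cover $B$.
(3) Add up the covering conditions over $v \in A$. Each hyperedge is counted at
most $r$ times.
(4) Take an optimal cover of $A$. For each hyperedge $e$ meeting $A$, move the
weight of $e$ to a hyperedge of $H'$ containing $\varphi(e \cap A)$. The result
covers $A'$, and integer weights remain integers.
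$\blacksquare$

\medskip
By the last item, applied to the identity map in both directions,
$f_{H[U]}(A)=f_H(A)$ for $A \subseteq U$. We therefore omit the subscript. The
value $\rho^*(A)$ is the optimum of a linear program, and $\rho(A)$ is found by
trying all sets of at most $|A|$ hyperedges of $H[A]$. In both cases $f(A)$ can
be computed in time $2^{O(|A|^2)}$ times a polynomial.

A \emph{tree decomposition} $(T,{\bf B})$ of $H$ is a rooted tree $T$ with a
\emph{bag} ${\bf B}(t) \subseteq V(H)$ at each node $t$, such that every
hyperedge is contained in a bag and the nodes whose bags contain any given
vertex form a subtree. Its \emph{$f$-width} is $\max_t f({\bf B}(t))$. The
$f$-width of $H$ is the minimum over its tree decompositions. It is denoted by
$ghw(H)$ for $f=\rho$ and by $fhw(H)$ for $f=\rho^*$. Intersecting all bags with
$U$ gives a tree decomposition of $H[U]$, so the $f$-width of $H[U]$ is at most
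that of $H$.

For a node $t$, let $U_t$ be the set of vertices that occur \emph{only} in the
bags of $t$ and its descendants. At the root this set is $V(H)$.

\begin{proposition} \label{tree}
For each node $t$ of a tree decomposition of $H$, the following hold.
\begin{enumerate}
\item $N(U_t) \subseteq {\bf B}(t)$.
\item $U_t \setminus {\bf B}(t)$ is the disjoint union of the sets $U_u$ over
the children $u$ of $t$.
\item A component of $H \setminus {\bf B}(t)$ that meets $U_t$ is contained in
$U_u$ for some child $u$ of $t$.
\end{enumerate}
\end{proposition}

{\bf Proof.}
Let $u$ be a child of $t$. A vertex of $N(U_u)$ shares a bag with a vertex of
$U_u$, so it occurs in the subtree rooted at $u$. It also occurs outside that
subtree. Hence $N(U_u) \subseteq {\bf B}(u) \cap {\bf B}(t)$. This proves (1)
for every node other than the root, for which (1) is trivial. Item (2) holds
because a vertex outside ${\bf B}(t)$ occurs in exactly one component of
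$T \setminus t$. In (3), the component meets some $U_u$ by (2), and it cannot
leave $U_u$ because it avoids $N(U_u)$.
$\blacksquare$

\section{Computation of generalized and fractional hypertree width}

From now on $k \geq 1$ is rational and all hypergraphs have rank at most $r$.
By \textsc{fpt} time we mean a computable function of $\lceil k \rceil$ and $r$
times a fixed polynomial in the input length. We first build a decomposition
using an oracle for balanced separators. We then implement the oracle with the
help of a decomposition with small bags, and finally show how to obtain that
decomposition.

\subsection{The framework}

\begin{definition} \label{balanced}
Let $S \subseteq V(H)$. A set $X \subseteq V(H)$ is a \emph{balanced separator}
for $S$ in $H$ if
\begin{itemize}
\item[(B1)] $X \not\subseteq S$,
\item[(B2)] $f(X) \leq k$, and
\item[(B3)] $f(D \cap S) \leq k$ for every component $D$ of $H \setminus X$.
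\end{itemize}
\end{definition}

\begin{lemma} \label{exists}
Let $V(H)=C \cup S$, where $C$ is non-empty and connected, $S=N(C)$, and
$f(S) \leq 2k$. If the $f$-width of $H$ is at most $k$, then $S$ has a balanced
separator in $H$.
\end{lemma}

{\bf Proof.}
Take a tree decomposition of $f$-width at most $k$ and root it at a node whose
bag meets $C$. If $f(S) \leq k$, the root bag is a balanced separator.
Otherwise, let $t$ be a deepest node with $f(U_t \cap S)>k$, and put
$X={\bf B}(t)$. Then (B2) holds.

Let $D$ be a component of $H \setminus X$. If $D \subseteq U_u$ for a child $u$
of $t$, then $f(D \cap S) \leq k$ by the choice of $t$. Otherwise, by
Proposition \ref{tree}, $D$ avoids $U_t \cup N(U_t)$. No hyperedge then meets
both $D$ and $U_t$, so Proposition \ref{cover} gives
\[
f(D \cap S) \leq f(S)-f(U_t \cap S)<k .
\]
This proves (B3).

Suppose that (B1) fails, that is, $C$ avoids $X$. Then $t$ is not the root, and
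$C$ avoids $N(U_t)$. The set $U_t \cap S$ is non-empty and each of its vertices
has a neighbour in $C$, so $C$ meets $U_t$. As $C$ is connected,
$C \subseteq U_t$. This is impossible because $C$ meets the root bag.
$\blacksquare$

\medskip
Let $BalSep(H,S)$ be an oracle that returns a balanced separator for $S$ in
$H$, or `NO' if there is none. Algorithm \ref{alg} uses it to decompose a
connected set together with its neighbourhood.

\begin{algorithm}
\caption{$Decompose(H,C)$} \label{alg}
\begin{algorithmic}
\State $S \leftarrow N(C)$
\State $X \leftarrow BalSep(H[C \cup S],S)$
\State If $X$ is `NO', stop the whole computation with the answer `NO'.
\State Let $C_1, \dots, C_q$ be the components of $H[C \setminus X]$ (possibly
$q=0$).
\State Run $Decompose(H,C_i)$ for $i=1,\dots,q$.
\State Attach the roots of the $q$ results to a new root with bag $S \cup X$.
\State Return the resulting tree and its bags.
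\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{framework}
Let $C \subseteq V(H)$ be non-empty and connected, with $f(N(C)) \leq 2k$. Then
$Decompose(H,C)$ makes at most $|C|$ oracle calls, each with $f(S) \leq 2k$. If
it answers `NO', then the $f$-width of $H$ exceeds $k$. Otherwise it returns a
tree decomposition of $H[C \cup N(C)]$ that has $f$-width at most $3k$, has at
most $|C|$ nodes, and contains $N(C)$ in its root bag.
\end{lemma}

{\bf Proof.}
We use induction on $|C|$. If the first oracle call returns `NO', then by Lemma
\ref{exists} the $f$-width of $H[C \cup S]$ exceeds $k$, and so does that of
$H$. Assume that the call returns a set $X$.

Clearly $N(C_i) \subseteq S \cup X$. Let $D$ be the component of
$H[C \cup S] \setminus X$ that contains $C_i$. Every vertex of
$N(C_i) \setminus X$ lies in $D \cap S$, so
\[
f(N(C_i)) \leq f(X)+f(D \cap S) \leq 2k .
\]
By (B1), $X$ meets $C$, so $1+\sum_i |C_i| \leq |C|$. The induction hypothesis
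thus applies to every $C_i$. It gives the claims about the oracle calls, the
number of nodes, and the answer `NO'. It also gives the bound on the width,
since $f(S \cup X) \leq 3k$.

We check that the output is a tree decomposition. A hyperedge of $H[C \cup S]$
that meets some $C_i$ lies in $C_i \cup N(C_i)$, and hence in a bag of the
$i$-th subtree. Any other hyperedge lies in the root bag. A vertex of $C_i$
occurs in the $i$-th subtree only. A vertex of $S \cup X$ that occurs in the
$i$-th subtree belongs to $N(C_i)$, and so it occurs at the root of that
subtree. The occurrences of every vertex are therefore connected.
$\blacksquare$

\subsection{Balanced separator computation}

Fix $H$, a set $S \subseteq V(H)$, and a linear order on $V(H)$. The next
definition records all that matters about the part of a separator inside a
set $U$.

\begin{definition} \label{type}
Let $U \subseteq V(H) \setminus S$ and $W=S \cup N(U)$. The \emph{type} of a
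set $Y \subseteq U$ with respect to $U$ consists of
\begin{itemize}
\item[(T1)] the size of $Y$,
\item[(T2)] the family of subedges contained in $W \cup Y$, written with a new
symbol $y_i$ in place of the $i$-th vertex of $Y$, for each $i$, and
\item[(T3)] the set of pairs of vertices of $W$ that are joined by a path with
all inner vertices in $U \setminus Y$.
\end{itemize}
\end{definition}

The three entries correspond to the three conditions of Definition
\ref{balanced}.

\begin{lemma} \label{exchange}
Let $X$ be a balanced separator for $S$ and let $U \subseteq V(H) \setminus S$.
If $Y' \subseteq U$ has the same type as $Y=X \cap U$, then
$X'=(X \setminus U) \cup Y'$ is a balanced separator for $S$.
\end{lemma}

{\bf Proof.}
(B1) As $U$ avoids $S$, (T1) gives $|X' \setminus S|=|X \setminus S|>0$.

(B2) Let $\varphi: X \rightarrow X'$ fix each vertex of $X \setminus U$ and map
the $i$-th vertex of $Y$ to the $i$-th vertex of $Y'$. Consider a subedge
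$A \subseteq X$. If $A$ avoids $Y$, then $\varphi(A)=A$. If $A$ meets $Y$, then
$A \subseteq Y \cup N(U) \subseteq Y \cup W$, so $\varphi(A)$ is a subedge by
(T2). Proposition \ref{cover}(4) now gives $f(X') \leq f(X) \leq k$.

(B3) Take a path in $H \setminus X'$ between two vertices of $S$ and cut it
into pieces at its vertices in $W$. Since $N(U) \subseteq W$, the inner
vertices of a piece are either all outside $U$ or all in $U \setminus Y'$. By
(T3), we can replace each piece of the second kind by a path with the same ends
and all inner vertices in $U \setminus Y$. The resulting walk avoids $X$,
because $X$ and $X'$ agree outside $U$. Thus, for each component $D'$ of
$H \setminus X'$ that meets $S$, the set $D' \cap S$ lies in a single component
$D$ of $H \setminus X$. Hence $f(D' \cap S) \leq f(D \cap S) \leq k$.
$\blacksquare$

\begin{lemma} \label{search}
Suppose that $f(S) \leq 2k$ and that we are given a tree decomposition
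$(T,{\bf B})$ of $H$ whose bags have size at most $3kr+1$. Then $BalSep(H,S)$
can be computed in \textsc{fpt} time.
\end{lemma}

{\bf Proof.}
Say that a family ${\cal R}$ of subsets of $U \subseteq V(H)$ \emph{represents}
$U$ if, for every balanced separator $X$, there is $Y \in {\cal R}$ such that
$(X \setminus U) \cup Y$ is a balanced separator. Such families can be built by
three rules.
\begin{itemize}
\item[(a)] The family of all subsets of $U$ represents $U$.
\item[(b)] If ${\cal R}$ and ${\cal R}'$ represent disjoint sets $U$ and $U'$,
then the family $\{Y \cup Y' \mid Y \in {\cal R},\ Y' \in {\cal R}'\}$
represents $U \cup U'$. To see this, make the replacement in $U$ and then in
$U'$.
\item[(c)] A family representing $U \subseteq V(H) \setminus S$ still does so
after we discard its sets of size greater than $kr$ and keep just one set of
each remaining type. Indeed, a balanced separator has at most $kr$ vertices by
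Proposition \ref{cover}(3), and sets of the same type are interchangeable by
Lemma \ref{exchange}.
\end{itemize}

By duplicating nodes, we may assume that each node of $T$ has at most two
children. Going from the leaves to the root, we compute a family ${\cal R}_t$
that represents $U_t \setminus S$. By Proposition \ref{tree}(2), this set is
the disjoint union of a subset of ${\bf B}(t)$ and the sets $U_u \setminus S$
for the children $u$ of $t$. We apply (a) to that subset of ${\bf B}(t)$,
combine the result with the families ${\cal R}_u$ by (b), and apply (c).

Finally, we combine the family at the root with all subsets of $S$ by (b). The
result represents $V(H)$, so it contains a balanced separator if one exists. We
test each of its members against Definition \ref{balanced}.

For the runtime, note that $|S| \leq 2kr$. For $U=U_t \setminus S$, the set $W$
of Definition \ref{type} is contained in $S \cup {\bf B}(t)$ by Proposition
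\ref{tree}(1), so $|W| \leq 5kr+1$. The type of a set of size at most $kr$
thus consists of an integer between $0$ and $kr$ and two families of subsets of
the set $W \cup \{y_1,\dots,y_{\lfloor kr \rfloor}\}$, which has at most $6kr+1$
elements. Hence there are at most $\tau=2^{2^{O(kr)}}$ such types, and
$|{\cal R}_t| \leq \tau$. At each node we handle at most $2^{3kr+1}\tau^2$
sets. The type of each is computed by scanning the hyperedges and by graph
search. At the end we test at most $2^{2kr}\tau$ sets, and this requires values
of $f$ only on sets of size at most $3kr$.
$\blacksquare$

\subsection{GHW and FHW computation}

\begin{theorem} \label{main}
For each $f \in \{\rho,\rho^*\}$ there is an algorithm, \textsc{fpt} in
$\lceil k \rceil$ and $r$, with the following behaviour. Given a rational
$k \geq 1$ and a hypergraph $H$ of rank at most $r$, it returns a tree
decomposition of $H$ of $f$-width at most $3k$, or correctly reports that the
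$f$-width of $H$ exceeds $k$.
\end{theorem}

{\bf Proof.}
Let $V(H)=\{v_1,\dots,v_n\}$ and $H_i=H[\{v_1,\dots,v_i\}]$. For $i=0,\dots,n$
we compute a tree decomposition of $H_i$ of $f$-width at most $3k$ with at most
$i+1$ nodes. For $i=0$, take a single empty bag.

For $i \geq 1$, add $v_i$ to every bag of the decomposition of $H_{i-1}$. This
gives a tree decomposition of $H_i$ whose bags have size at most $3kr+1$, by
Proposition \ref{cover}(3). It restricts to such a decomposition of every
induced sub-hypergraph of $H_i$. Now run $Decompose(H_i,C)$ for each component
$C$ of $H_i$, answering the oracle calls by Lemma \ref{search}. Lemma
\ref{framework} applies because $N(C)=\emptyset$. If some run answers `NO',
then the $f$-width of $H_i$, and hence that of $H$, exceeds $k$. Otherwise,
attach the results to a new root with an empty bag. This is the required
decomposition of $H_i$.

Altogether there are at most $n^2$ oracle calls, each taking \textsc{fpt} time.
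The remaining work is polynomial.
$\blacksquare$

\medskip
The cases $f=\rho$ and $f=\rho^*$ give the two results of \cite{Razgon} stated
in the introduction. The fractional one is formulated there for every real
$k>0$, and this follows too. If $k<1$, then every non-empty hypergraph has
$fhw(H)>k$. If $k \geq 1$, apply Theorem \ref{main} with any rational number
between $k$ and $4k/3$.

\section{Improving the runtime}

The number of types is large only because (T2) lists all subedges. It is enough
to list those used by one optimal cover. The same sparsity of optimal covers
underlies the templates of Kenig \cite[Section 3]{Kenig}.

\begin{theorem} \label{fast}
The algorithm of Theorem \ref{main} can be modified to run in time
$2^{O((kr)^2)}$ times a polynomial in the input length.
\end{theorem}

{\bf Proof.}
A \emph{reduced type} of $Y$ is obtained from its type by retaining at most
$kr$ members of the family (T2). A set may have several reduced types. In the
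proof of Lemma \ref{search}, (T2) consists of subsets of a set of size $O(kr)$,
and (T3) consists of pairs from such a set. So at each node there are
$2^{O((kr)^2)}$ reduced types of sets of size at most $kr$. Change rule (c) so
that it keeps one set for each reduced type that occurs. All families then have
size $2^{O((kr)^2)}$, and every step, including the evaluation of $f$, fits
within the stated time.

To see that the new rule is valid, let $X$ be a balanced separator such that
$Y=X \cap U$ belongs to the family before the rule is applied. Some optimal
cover of $X$ gives positive weight to at most $|X| \leq kr$ hyperedges. For
$\rho$ this holds because $\rho(X) \leq |X|$. For $\rho^*$, take a basic
optimal solution of the linear program, which has $|X|$ constraints besides
non-negativity. The sets $e \cap X$, where $e$ has positive weight and meets
$Y$, are subedges contained in $W \cup Y$, and they determine a reduced type of
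$Y$. Let $Y'$ be the set kept for it, and define $X'$ and $\varphi$ as in Lemma
\ref{exchange}. Then $\varphi(e \cap X)$ is a subedge for every $e$ of positive
weight. Moving the weights as in Proposition \ref{cover}(4) gives
$f(X') \leq f(X)$, which proves (B2). The proofs of (B1) and (B3) use only (T1)
and (T3), and are unchanged.
$\blacksquare$

\section{Conclusion}

For hypergraphs of bounded rank, approximating \textsc{ghw} and \textsc{fhw}
requires separators only in hypergraphs that come with a decomposition into
small bags, and there an exchange argument finds them. For the same reason, our
proof does not reprove the theorems of \cite{Razgon,Kenig} on cheap
$s,t$-separators in hypergraphs of unbounded treewidth. We have also not tried
to optimize the polynomial factor in the runtime.

Our oracle is exact, so the ratio $3$ comes entirely from the recursion, in
which a bag joins a neighbourhood of cost at most $2k$ to a separator of cost
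at most $k$. Razgon \cite{Razgon} conjectured a positive answer to the
following question, which our argument does not settle.

\begin{question}
Can \textsc{ghw} and \textsc{fhw} be approximated within ratio $2$ in time that
is \textsc{fpt} in the width and the rank?
\end{question}

\begin{thebibliography}{99}

\bibitem{AGG}
I. Adler, G. Gottlob, and M. Grohe.
Hypertree width and related hypergraph invariants.
\emph{European Journal of Combinatorics}, 28(8), 2007.

\bibitem{AP}
S. Arnborg and A. Proskurowski.
Linear time algorithms for NP-hard problems restricted to partial $k$-trees.
\emph{Discrete Applied Mathematics}, 23(1), 1989.

\bibitem{Courcelle}
B. Courcelle.
The monadic second-order logic of graphs. I. Recognizable sets of finite graphs.
\emph{Information and Computation}, 85(1), 1990.

\bibitem{GLPR}
G. Gottlob, M. Lanzinger, R. Pichler, and I. Razgon.
Complexity analysis of generalized and fractional hypertree decompositions.
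\emph{Journal of the ACM}, 68(5), 2021.

\bibitem{Kenig}
B. Kenig.
Exact minimum fractional-cover separator is FPT.
arXiv:2612.20689, 2026.

\bibitem{KLSSX}
V. Korchemna, D. Lokshtanov, S. Saurabh, V. Surianarayanan, and J. Xue.
Efficient approximation of fractional hypertree width.
In \emph{FOCS}, 2024. arXiv:2409.20172.

\bibitem{LR}
M. Lanzinger and I. Razgon.
FPT approximation of generalised hypertree width for bounded intersection
hypergraphs.
\emph{ACM Transactions on Computation Theory}, 18(2), 2026. Preliminary version
in \emph{STACS}, 2024.

\bibitem{LRU}
M. Lanzinger, I. Razgon, and D. Unterberger.
FPT parameterisations of fractional and generalised hypertree width.
arXiv:2507.11080, 2025.

\bibitem{Marx}
D. Marx.
Approximating fractional hypertree width.
\emph{ACM Transactions on Algorithms}, 6(2), 2010.

\bibitem{MOR}
D. Marx, B. O'Sullivan, and I. Razgon.
Finding small separators in linear time via treewidth reduction.
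\emph{ACM Transactions on Algorithms}, 9(4), 2013.

\bibitem{Razgon}
I. Razgon.
Constant ratio FPT approximation of hypertree width parameters for hypergraphs
of bounded rank.
arXiv:2212.13423, 2022.

\bibitem{Reed}
B. Reed.
Finding approximate separators and computing tree width quickly.
In \emph{STOC}, 1992.

\bibitem{RSV}
B. Reed, K. Smith, and A. Vetta.
Finding odd cycle transversals.
\emph{Operations Research Letters}, 32(4), 2004.

\bibitem{RS}
N. Robertson and P. D. Seymour.
Graph minors. XIII. The disjoint paths problem.
\emph{Journal of Combinatorial Theory, Series B}, 63(1), 1995.

\bibitem{Ralph}
V. Surianarayanan, A. Mundhra, Ajaykrishnan E S, and D. Lokshtanov.
Fast hypertree decompositions via linear programming: fractional and
generalized.
\emph{Proceedings of the ACM on Management of Data}, 3(3), 2025.
doi:10.1145/3725296.

\end{thebibliography}

\end{document}
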